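# CAN A REWRITER PASS ON A WATERMARK IT CANNOT READ? THE CAPACITY OF COVERT RELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A watermark that travels through a chain of rewrites is limited by the information each rewrite transmits. We ask whether this limit binds a cooperating rewriter that never sees the key and need only be computationally indistinguishable from an ordinary one. Under cryptographic assumptions it does not, and for memoryless rewrites we determine the limit that replaces it. Let the rewrite preserve the token law and keep every token with positive probability, and let $T$ be the part of a token $Y$ that it never changes. Assume subexponentially hard learning parity with noise and circular-secure rate-1 homomorphic encryption, and let the verifier publish one parameter string. The key rate that survives every polynomial number of hops is then $H(Y)$, whereas an exact rewriter keeps $H(T)$. If tokens are also substituted between hops, an exact rewriter keeps rate zero. The new capacity, in the limit of small constant edit rates, is $H(Y\mid T)$ for random edits and $\min_c H(Y\mid T=c)$ for adversarial edits. Under edits, the part of a text that can hold a mark indefinitely is the part that is rewritten. Exceeding any of the exact values implies public-key encryption. The same assumptions let a short key survive rewriting by arbitrary language models with enough entropy in most blocks. Without edits, and with more entropy per block, a Diffie–Hellman construction needs no secret setup.

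> *"It rests by changing."* (explained in Appendix C) — Heraclitus, tr. John Burnet (1920)

## 1 INTRODUCTION

A watermark ties generated text to a key (Kirchenbauer et al., 2023; Kuditipudi et al., 2023; Christ et al., 2024). Its robustness guarantee says how far the text may move from the original before detection fails. A document that is translated, edited and paraphrased by successive models soon moves farther than such guarantees allow.

Anonymous (2026) identifies the obstruction. A rewriter without the upstream key couples its input $Y$ to its output $Y'$, and the inherited key cannot exceed the *transmitted budget* $M_A=I(Y;Y')$. Adding a distortion-free watermark does not help, because the averaged channel $A$ stays the same. A task protects the key information in its *shadow*, the part of the input that all admissible outputs reveal. Resampling everything else erases the rest. These statements concern the exact channel. Cryptographic watermarks, however, promise only that no efficient test notices a change.

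**Can a rewriter pass on a watermark it cannot read?** Suppose downstream operators are willing to preserve provenance, under three conditions. They cannot be given the key. They must not learn whether an input is marked. Their models must show no observable change. We call a sampler that meets these conditions a *covert relay*. It imitates a channel that forgets its input, so one might expect it to forget as well. We show that it can keep, repair and pass on almost as much information as the text can hold.

**Present work.** Each scheme below is fixed before the number of hops is chosen.

1. **The capacity of a relay.** For stationary memoryless rewrites that may keep any token, we determine the surviving key rate without edits, with random edits, and with adversarial edits (Theorem 1). Achievability uses pseudorandom codes and homomorphic encryption (Assumption 1), and the edit rate shrinks as the key rate approaches capacity. The converses are unconditional. Any gain over an exact rewriter implies public-key encryption (Proposition 1).
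2. **Repair for general language models.** Under the same assumption, a short key survives arbitrary rewrites interleaved with adversarial replacement of a small constant fraction of blocks. Most blocks must have logarithmic min-entropy (Theorem 2).
3. **Inheritance with no secret setup.** Assume decisional Diffie–Hellman, no edits, and superlogarithmic min-entropy in every block. Then one public sampler passes on any provider's key, even when the model ignores its input. Covertness here covers honestly generated inputs (Theorem 3).

The main new mechanism is in Section 5. A light rewrite has too little randomness to re-encode a long key, and a record of all past hops would outgrow the text. We let the encrypted key steer the rewriter's coins, so that a record of a constant number of hops suffices.

## 2 RELATED WORK

Undetectable watermarks were introduced by Christ et al. (2024). Pseudorandom codes make them robust to a constant rate of errors (Christ & Gunn, 2024), including adaptive substitutions (Alrabiah et al., 2024) and edit errors (Golowich & Moitra, 2024; Huang et al., 2026). Mazor et al. (2026) lower the entropy requirement. These results bound the total damage since generation, whereas we bound only the damage between consecutive hops. Removal by repeated perturbation (Zhang et al., 2023; Ameen et al., 2026) uses rewriters that do not cooperate and is unaffected by our results. Wang & Li (2026) study participating rewriters that hold the key and embed it again.

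The exact-channel values in Theorem 1 are the familiar long-time storage capacities of a Markov chain; see Singh & Datta (2025) for a quantum treatment. Wang & Moulin (2007) determine the capacity of perfectly secure steganography for a sender who knows the message. That entropy is not computationally observable goes back to Håstad et al. (1999). Keeping a memory alive by periodic correction goes back to Taylor (1968).

Our tools are established. Theorem 2 applies bootstrapping (Gentry, 2009) to a pseudorandom code. Theorem 3 combines universal re-encryption (Golle et al., 2004) with public-key steganography (von Ahn & Hopper, 2004). Theorem 1 uses the compressed ciphertexts of Brakerski et al. (2019) and the coalescence behind coupling from the past (Propp & Wilson, 1996). To our knowledge, the relay problem, its capacities, and the use of coalescence to store a key are new.

## 3 THE CAPACITY OF A RELAY

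Let $\Sigma$ be a finite alphabet, $P$ a law on $\Sigma$ with full support, and $A(z\mid y)$ a channel on $\Sigma$, both with rational entries. We assume

$$PA=P,\qquad A(y\mid y)>0\quad\text{for all }y. \tag{1}$$

An ordinary text has law $P^n$, and an ordinary rewrite is $A^{\otimes n}$. By (1), $\Sigma$ splits into closed communicating classes, and $A$ is aperiodic on each. Write $\tau(y)$ for the class of $y$. This is the shadow of the task whose admissible outputs are the support of $A(\cdot\mid y)$. For $Y\sim P$, put

$$T=\tau(Y),\qquad h_c=H(Y\mid T=c).$$

Entropies are in nats. *Efficient* means probabilistic polynomial time in $n$, and *negligible* means $n^{-\omega(1)}$. Algorithms may draw exactly from fixed finite laws; using $n$ random bits per draw instead has a negligible effect.

**Definition 1 (Relay scheme).** A scheme consists of the following efficient algorithms.

- $\mathsf{Setup}$ outputs public parameters $\mathsf{pp}$ and a trapdoor $\mathsf{td}$, which includes $\mathsf{pp}$.
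- A key $K$ of $O(n)$ bits is drawn independently of both.
- $\mathsf{Write}(\mathsf{pp},K)$ outputs a text in $\Sigma^n$.
- $\mathsf{Relay}(\mathsf{pp},y)$ outputs a text in $\Sigma^n$, using new coins and no memory.
- $\mathsf{Read}(\mathsf{td},y)$ outputs a key.

The scheme has *rate* $R$ if $H(K)\ge nR$ for large $n$. It is *exact* if, for every $\mathsf{pp}$, the key-averaged law of $\mathsf{Write}$ is $P^n$ and $\mathsf{Relay}$ is $A^{\otimes n}$. It is *covert* if no efficient test that holds $\mathsf{pp}$ has non-negligible advantage in distinguishing the following: one output of $\mathsf{Write}$ with an oracle for $\mathsf{Relay}$, and an independent sample of $P^n$ with an oracle for $A^{\otimes n}$.

The relay is key-blind in the sense of Anonymous (2026), since $K$ reaches it only through its input. The test knows everything the relay knows, so a covert relay cannot tell whether that input is marked.

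**Definition 2 (Chains and capacity).** Let $Y_0=\mathsf{Write}(\mathsf{pp},K)$. An editor turns each $Y_t$ into $\tilde Y_t$, and $Y_{t+1}=\mathsf{Relay}(\mathsf{pp},\tilde Y_t)$. We consider three kinds of edits.

- *None:* $\tilde Y_t=Y_t$.
- *Random:* each token is independently replaced, with probability $\delta$, by a draw from $P$.
- *Adversarial:* any efficient algorithm that sees $\mathsf{pp}$ and all texts so far substitutes at most $\delta n$ tokens in each round.

The key *survives* if, for every such editor and every polynomial $k=k(n)$, $\mathsf{Read}(\mathsf{td},\tilde Y_k)=K$ except with negligible probability. The *capacity* is the supremum of the rates of schemes whose key survives for some constant $\delta>0$.

**Assumption 1.** The following exist, with security parameter $\lambda$.

(a) *A public-key pseudorandom code.* It encodes one bit into $\nu=\lambda^{O(1)}$ bits and has a deterministic decoder. Given the public key $\mathsf{pk}$, an encoding oracle is indistinguishable from an oracle for independent uniform strings. Given $\mathsf{pk}$, an efficient algorithm has negligible probability of finding a bit, encoding coins, and an error of weight at most $\nu/5$ that make decoding fail.

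(b) *Masked evaluation.* For each polynomially bounded $N$ there is a semantically secure encryption scheme with public key $\mathsf{ek}$, secret key $\mathsf{sk}$, and efficient algorithms $\mathsf{Eval}$ and $\mathsf{Pad}$, the latter deterministic. For every circuit $C$ with $N$ output bits and every encryption $\chi$ of a string $v$,

$$\mathsf{Eval}(\mathsf{ek},\chi,C)=(\eta,w),\qquad w=C(\mathsf{sk},v)\oplus\mathsf{Pad}(\mathsf{sk},\eta). \tag{2}$$

The string $\eta$ has $\kappa(\lambda)\ge\lambda$ bits, for a fixed polynomial $\kappa$ that depends on neither $N$ nor $C$.

Part (a) is supplied by Alrabiah et al. (2024, Theorem 2) under the $2^{O(\sqrt\lambda)}$-hardness of learning parity with noise. Part (b) is rate-1 fully homomorphic encryption (Brakerski et al., 2019), assumed secure when an encryption of its own secret key is published (Appendix B).

**Theorem 1 (Capacity of a relay).** *Let $(P,A)$ satisfy (1). Under Assumption 1, the capacities are:*

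| Edits between hops | Exact schemes | Covert schemes |
|---|:---:|:---:|
| None | $H(T)$ | $H(Y)$ |
| Random | $0$ | $H(Y\mid T)$ |
| Adversarial | $0$ | $\min_c h_c$ |

*The exact column and the upper bounds in the covert column need no assumption.*

The shadow changes roles across the table. Without edits, it is all that an exact rewriter keeps. With edits, it is exactly what a covert relay loses. Correcting an edited class would require a transition that $A$ never makes, so that damage accumulates. Within a class, the relay can correct errors while appearing to add noise.

Three cases illustrate the theorem.

- A binary symmetric rewrite of uniform bits, with crossover in $(0,1/2]$, has exact capacity $0$. Its covert capacity is $\log2$ in every row.
- Conditional resampling, $A(z\mid y)=P(z\mid\tau(y))$, is the optimal eraser of Anonymous (2026). Without edits, it is indistinguishable from a relay that erases an arbitrarily small fraction of the entropy.
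- Copying has the largest transmitted budget, yet its covert capacity under edits is $0$.

The transmitted-budget inequality remains true for the channel that a relay actually implements. The theorem shows that this budget can be far larger than the observable behavior of the relay suggests. Such a gap needs public-key cryptography.

**Proposition 1 (A gain implies encryption).** *If the key of a covert scheme survives at a rate above the exact capacity in the same row, then semantically secure public-key encryption exists.*

## 4 HOW A BLIND REWRITER REPAIRS A MARK

We first treat a short key and a general language model. In this section and Section 6, a document consists of $n$ blocks of tokens, each of a fixed polynomial length. A *sampler* $D$ is a circuit that draws the next block given the preceding ones. The model, instruction and input document are wired into it. Fix a polynomial $d\ge n$, and allow all samplers that, together with a prefix, can be described in $d$ bits. Writing and relaying now take a sampler as an additional argument.

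**Theorem 2 (Repair for general models).** *Under Assumption 1 there are absolute constants $\delta_0,c_0>0$ and a scheme with a uniform key of $n^{\Omega(1)}$ bits with these properties.*

*(i) To an efficient test that holds $\mathsf{pp}$ and $K$ and chooses all inputs and samplers, $\mathsf{Write}$ and $\mathsf{Relay}$ are indistinguishable from running the samplers.*

*(ii) Let an efficient adversary choose the samplers in a chain of polynomial length and replace up to $\delta_0n$ blocks after each hop. Except with negligible probability, $\mathsf{Read}$ returns $K$ whenever, in each generated document, all but $\delta_0n$ blocks came from next-block laws of min-entropy at least $\log d+c_0$.*

*(iii) A document produced independently of $K$ is read as $K$ with probability at most $2^{-|K|}$.*

The document carries a masked key $(\eta,w)$ in a pseudorandom codeword, one bit per block. The public parameters contain an encryption of the decoding key. Using (2), the relay runs the verifier on its input under encryption and obtains a newly masked key. It writes this into its output as a new codeword. Each hop therefore discards the errors it received, without learning whether there was a mark to repair (Section A.2).

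## 5 WHAT THE LAST REWRITES REMEMBER

Section 4 replaces the whole codeword at each hop. A light rewrite cannot do this for a long key, because its fresh budget $H(Y'\mid Y)$ may be tiny compared with $H(Y\mid T)$.

Instead, view one step of $A$ as a random map on $\Sigma$. A composition of $L$ independent random maps is, for large $L$, constant on each class with high probability. Apart from its class, a token is then a function of the last $L$ sets of coins. Those coins supply almost all of its conditional entropy, however light each step is.

We let the key choose the coins. Encode it into symbols $x_j$, one per block of the text. At each hop, the relay expands a short seed into a table of random maps, with one entry for every block and every possible symbol. It applies the entry indexed by $x_j\oplus\mathsf{Pad}_j$. By (2), it can compute this index without learning $x_j$.

A short *header*, maintained as in Section 4, stores the seeds and the strings $\eta$ of the last $L$ hops. To decode a block, the verifier composes the last $L$ maps for each candidate symbol and asks whether the block lies in the image. The true symbol passes if the block was not recently edited. A false symbol passes with probability about $\prod_iP(z_i\mid\tau(z_i))$, which gives the rate $H(Y\mid T)$.

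The test uses no text older than $L$ hops. Old records can therefore be dropped, and old edits have no effect beyond the classes they leave behind. The relay runs this same decoder under encryption to obtain its next indices. Sections A.3 and A.4 give the construction and its analysis.

## 6 INHERITANCE WITH NO SECRET SETUP

So far the verifier has published parameters for which it holds a trapdoor. Without edits, the document can carry those parameters itself.

**Theorem 3 (A relay for every provider).** *Let $4$ divide $n$. Assume decisional Diffie–Hellman in the group $\mathbb G$ of squares modulo a safe prime of $n/4$ bits. Allow only samplers whose next-block laws all have min-entropy at least $h(n)=\omega(\log n)$. There is a scheme whose public parameters are the prime and a random hash function, and whose key $K$ is uniform modulo $|\mathbb G|$, with these properties.*

*(i) Let an efficient test hold $\mathsf{pp}$ but not $K$. It may adaptively request marked documents, ordinary documents, and rewrites of any document it has received. The answers are indistinguishable from runs of the requested samplers.*

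*(ii) In any chain of polynomial length without edits, an efficient detector that holds $K$ accepts $Y_k$ except with negligible probability. Moreover, $I(K;Y_k\mid\mathsf{pp})\ge\log|\mathbb G|-o(1)$.*

*(iii) The detector accepts a document produced independently of $K$ with probability at most $1/|\mathbb G|$.*

Every document hashes to a pair of group elements. A marked pair has the form $(a,a^K)$, and the relay raises both elements to a random power (Section A.6). The samplers may ignore their inputs, so the imitated rewrite can have $M_A=0$. The restriction on inputs in (i) is unavoidable for a relay that serves every key: a test could mark a document with its own key and see whether the mark comes back.

## 7 DISCUSSION

For an exact rewriter, the transmitted budget decides what is inherited. For a covert relay under Assumption 1, the deciding quantity is the entropy available for storage and, under edits, for repair. Randomness that ordinarily erases a watermark becomes the resource that maintains it.

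### 7.1 LIMITATIONS

Every rewriter in the chain must cooperate, and one ordinary paraphrase can end it. The capacities concern memoryless rewrites. For general models we obtain only a short key, under blockwise entropy conditions. Edits are substitutions, and their admissible rate in Theorem 1 depends on the gap to capacity.

Theorems 1 and 2 use circular security, and their constructions are far from practical. We report no experiments. The capacity at a fixed edit rate remains open, as does repair without a verifier-generated parameter.

## ETHICS STATEMENT

A relay transfers a mark to whatever it writes. Detection therefore indicates descent from a marked text, and does not establish authorship of the content. Relays could also be used for covert tracking. Under our assumptions, efficient black-box tests cannot certify that a rewriting service removes all hidden marks.

**Appendix roadmap.** Appendix A contains all proofs. Appendix B relates masked evaluation to lattice encryption. Appendix C explains the epigraph.

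## A PROOFS

We use two standard facts.

- Assumption 1 gives one-way functions, and hence a pseudorandom generator of any polynomial stretch (Håstad et al., 1999).
- For each $\gamma\in(0,1)$ there is $\epsilon_\gamma>0$ such that every large length admits a binary code of rate at least $1-\gamma$, efficiently encodable and efficiently decodable from a fraction $\epsilon_\gamma$ of errors (Justesen, 1972, with padding).

Put $\rho=\epsilon_{1/2}/10$.

### A.1 WRITING AND READING A HEADER

For a function $\phi$ from blocks to bits and a law $D$ on blocks, let $\beta(D)=|\Pr_D[\phi=1]-\tfrac12|$. The first lemma follows the method of Trevisan & Vadhan (2000).

**Lemma 1 (One hash for all samplers).** *Fix a family of at most $2^d$ laws, and let the values of $\phi$ be $2d$-wise independent uniform bits. With probability at least $1-2^{-d}$, every law in the family satisfies $\beta(D)\le\sqrt{d\max_zD(z)}$.*

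*Proof.* Put $X=\sum_zD(z)(-1)^{\phi(z)}$ and $p=\max_zD(z)$, so that $|X|=2\beta(D)$. The $2d$-th moment of $X$ is the same as for independent signs. Hence

$$\mathbb EX^{2d}\le(2d-1)!!\Big(\sum_zD(z)^2\Big)^d\le(dp)^d.$$

Markov's inequality gives $\Pr[|X|>2\sqrt{dp}]\le4^{-d}$. Take a union bound over the family. □

Define $\mathsf{Put}(D,v)$ for a bit $v$ as follows. Draw $n$ independent candidates from $D$, and let $f_v$ be the fraction with hash $v$. With probability $\min\{1,2f_v\}$, output a uniform candidate with hash $v$. Otherwise output a uniform candidate with the other hash. Call $D$ *spread* if $\max_zD(z)\le\rho^2/(100d)$.

**Lemma 2 (Writing bits).** *(a) If $v$ is uniform, then $\mathsf{Put}(D,v)$ has law $D$, for every $\phi$.*

*(b) Let $\phi$ satisfy the conclusion of Lemma 1. Write $m=\Theta(n)$ arbitrary bits in succession, using laws from the family that may be chosen adaptively. Except with probability $e^{-\Omega(n)}$, at most $\rho m/3$ blocks both come from spread laws and have the wrong hash.*

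*Proof.* Condition on the candidates and suppose $f_0\le\tfrac12$; the other case is symmetric. The output has hash $0$ with probability $\tfrac12\cdot2f_0=f_0$. It is therefore a uniform candidate, which proves (a).

For a spread law and either value of $v$, the error probability is

$$\mathbb E(1-2f_v)^+\le2\beta(D)+n^{-1/2}\le\rho/5+n^{-1/2}\le\rho/4$$

for large $n$. This holds conditionally on the past, so Azuma's inequality proves (b). □

We now build a header code of length $m=\Theta(n)$. Let $\lambda=\lfloor n^\alpha\rfloor$ and $m'=\lfloor m/\nu\rfloor$, where the constant $\alpha>0$ is small enough that $m'\ge2\lambda\kappa$. Pad a message of at most $\lambda\kappa$ bits and encode it with the rate-$\tfrac12$ code of length $m'$. Encode each resulting bit with Assumption 1(a). Fill the remaining positions with uniform bits.

Let $\mathsf{dk}$ be the decoding key of the pseudorandom code, and let $\chi$ encrypt $\mathsf{dk}$ under $\mathsf{ek}$. The parameters are

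$$\mathsf{pp}=(\phi,\mathsf{pk},\mathsf{ek},\chi),\qquad\mathsf{td}=(\mathsf{pp},\mathsf{sk},\mathsf{dk}).$$

By (2), anyone can compute a masked value of any efficient function of $\mathsf{td}$. A decoder that fails returns a fixed default.

**Lemma 3 (The header code).** *Consider an efficient experiment that receives $\mathsf{pp}$ and requests header codewords.*

*(a) Replacing the codewords by independent uniform strings is undetectable.*

*(b) Only with negligible probability does the experiment produce a string within distance $\rho m$ of one of its codewords that decodes to a different message.*

*Proof.* For (a), first replace $\chi$ by an encryption of zeros, using semantic security. The experiment can now be simulated from $\mathsf{pk}$ alone, so Assumption 1(a) replaces the codewords by uniform strings. Then restore $\chi$.

The event in (b) can be checked from the transcript and $\mathsf{dk}$, without $\mathsf{sk}$. Its probability therefore changes negligibly when $\chi$ is replaced as above. A string within distance $\rho m$ has at most $5\rho m/\nu\le10\rho m'=\epsilon_{1/2}m'$ inner words with more than $\nu/5$ errors. If the outer decoder fails, some inner word with at most $\nu/5$ errors was decoded incorrectly. Guessing that word among polynomially many contradicts Assumption 1(a). □

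### A.2 PROOF OF THEOREM 2

Take $m=n$, $N=\lambda$, and $K$ uniform on $\{0,1\}^\lambda$. Draw $\phi$ as in Lemma 1, for the family of all next-block laws of allowed samplers.

$\mathsf{Read}$ hashes the blocks, decodes the resulting string to $(\eta,w)$, and returns $w\oplus\mathsf{Pad}(\mathsf{sk},\eta)$. Both other algorithms compute $(\eta,w)$ by (2), encode it, and write the codeword with $\mathsf{Put}$ along the given sampler. $\mathsf{Write}$ uses the constant circuit $K$. $\mathsf{Relay}$ uses the circuit $\mathsf{Read}(\cdot,y)$.

**Covertness.** By Lemma 3(a), we may replace the codewords by uniform strings. By Lemma 2(a), each block then has its prescribed conditional law. This proves (i).

**Survival.** Set $\delta_0=\rho/3$ and $c_0=\log(100/\rho^2)$. The hash string of an edited document differs from its codeword in three kinds of blocks: those from laws that are not spread, those where $\mathsf{Put}$ erred on a spread law, and those that were edited. Under the hypothesis of (ii), each kind contributes at most $\rho n/3$, except with negligible probability.

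By Lemma 3(b), every document then decodes to the pair written into it. By (2) and induction on the hops, every such pair unmasks to $K$. This proves (ii).

**False detections.** In (iii), the output of $\mathsf{Read}$ is independent of the uniform key. □

### A.3 PROOF OF THEOREM 1: THE CONSTRUCTION

For the exact scheme without edits, let $K$ be a sequence of $n$ independent copies of $T$. Write each token from $P(\cdot\mid T=K_i)$, relay with $A$, and read the classes. This has rate $H(T)$.

For covert schemes, let $H_*=H(Y\mid T)$ in the first two rows and $H_*=\min_ch_c$ in the third. If $H_*=0$, the claimed value equals the exact one. So assume $H_*>0$, fix $0<\gamma<\min\{1,H_*/5\}$, and put $\epsilon=\epsilon_\gamma/5$.

A *random token map* $f$ draws $f(y)\sim A(\cdot\mid y)$ independently for each $y\in\Sigma$. A *random block map* on $\Sigma^B$ applies independent random token maps at the $B$ positions. Call $y\in\Sigma^B$ *rich* if

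$$\sum_ih_{\tau(y_i)}\ge B(H_*-\gamma).$$

In the third row every block is rich.

**Lemma 4 (A block identifies its symbol).** *There are integers $L,B,b$ with $b\log2\ge B(H_*-5\gamma)$ such that a block drawn from $P^B$ is rich with probability at least $1-\epsilon$, and the following holds. For each $a\in\{0,1\}^b$, let $F_a$ be a composition of $L$ random block maps, all independent. Then for every rich $y$ and every $a$,*

$$\Pr\big[F_a(y)\in F_{a'}(\Sigma^B)\text{ for some }a'\ne a\big]\le\epsilon. \tag{3}$$

*Proof.* Let $F$ be a composition of $L$ independent random token maps, and put $\pi_L(z)=\Pr[z\in F(\Sigma)]$. This is positive by (1).

Two states in one class move as independent copies of the chain until they meet, and they move together afterwards. The chain is irreducible and aperiodic on that class, so they meet almost surely. Hence, with probability tending to one, $F$ is constant on every class. On that event, $z\in F(\Sigma)$ exactly when $F(z)=z$. Therefore, as $L\to\infty$,

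$$\pi_L(z)\to P(z\mid\tau(z)),\qquad A^L(z\mid y)\to P(z\mid\tau(y)).$$

Put $\iota(z)=-\log\pi_L(z)$, and fix $L$ so large that

$$\sum_zA^L(z\mid y)\,\iota(z)\ge h_{\tau(y)}-\gamma\qquad\text{for all }y\in\Sigma.$$

Let $b=\lfloor B(H_*-4\gamma)/\log2\rfloor$ and $Z=F_a(y)$. For rich $y$, the sum $\sum_i\iota(Z_i)$ has independent bounded terms and mean at least $B(H_*-2\gamma)$. By Chebyshev's inequality, it falls below $B(H_*-3\gamma)$ with probability $O(1/B)$, uniformly in $y$.

For $a'\ne a$, the map $F_{a'}$ is independent of $Z$, and its image is the product of its coordinate images. Given $Z$, that image contains $Z$ with probability $\exp(-\sum_i\iota(Z_i))$. The left side of (3) is thus at most

$$O(1/B)+2^be^{-B(H_*-3\gamma)}\le O(1/B)+e^{-B\gamma}.$$

Finally, $\mathbb Eh_{\tau(Y)}=H(Y\mid T)\ge H_*$, so the law of large numbers applies to richness. A large $B$ gives all the claims. □

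**The header.** Let $2\theta>0$ be the $P$-mass of the classes with at least two tokens. For tokens in these classes, (1) and irreducibility give $\max_zA(z\mid y)\le a_*$ for some $a_*<1$. Call $y\in\Sigma^\ell$ *live* if at least $\theta\ell$ of its tokens lie in such classes. In the third row every block is live, since $H_*>0$.

Put $d=\lceil\ell\log_2|\Sigma|\rceil$. Choose a constant $\ell$ so large that $a_*^{\theta\ell}\le\rho^2/(100d)$ and a block drawn from $P^\ell$ is live with probability at least $1-\rho/6$. Then $A^{\otimes\ell}(\cdot\mid y)$ is spread for every live $y$. Fix a function $\phi$ that satisfies the conclusion of Lemma 1 for the family $\{A^{\otimes\ell}(\cdot\mid y):y\in\Sigma^\ell\}$.

**The layout.** A text has $m=\lfloor\gamma n/\ell\rfloor$ header blocks of length $\ell$, followed by $J=\lfloor(1-\gamma)n/B\rfloor$ body blocks of length $B$. The $O(1)$ remaining tokens are always rewritten by $A$. Choose a constant $\delta>0$ such that, for large $n$,

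$$2\delta n\le\min\{\rho m/3,\ \epsilon J/L\}. \tag{4}$$

Let $\mathsf{Code}$ be the binary code of length $Jb$ and rate at least $1-\gamma$. View its codewords as $x=(x_1,\dots,x_J)$ with $x_j\in\{0,1\}^b$. It corrects any $5\epsilon J$ wrong symbols.

A *record* is a pair $e=(\eta,s)$, where $s$ is a seed of $\lambda$ bits. Take $N=Jb+(L-1)(\kappa+\lambda)$ in Assumption 1(b), and let $\mathsf{Setup}$ be as in Section A.1.

**One step.** Let $y$ be a text, and let $C$ be a circuit whose output consists of $J$ symbols and $L-1$ records. The procedure $\mathsf{Step}(y,C)$ is:

1. Compute $(\eta,w)$ by (2), and split $w=(w_1,\dots,w_J,w_{\rm log})$.
2. Draw a new seed $s$. Use its pseudorandom expansion to sample block maps $f^s_{j,a}$, for all $j\le J$ and $a\in\{0,1\}^b$. These maps use only transitions in the support of $A$.
3. Replace body block $y_j$ by $f^s_{j,w_j}(y_j)$.
4. Encode $(\eta,s,w_{\rm log})$ with the header code. Write each bit with $\mathsf{Put}$, using the law $A^{\otimes\ell}$ of the corresponding input block.

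The header message has $L(\kappa+\lambda)\le\lambda\kappa$ bits for large $n$. The record of this step is $e=(\eta,s)$. For any record, define the *shifted table*

$$g^e_{j,a}=f^s_{j,\;a\oplus\mathsf{Pad}(\mathsf{sk},\eta)_j}.$$

If $C$ outputs the symbols $x$, then (2) shows that item 3 applies $g^e_{j,x_j}$.

**Decoding.** The procedure $\mathsf{Open}(\mathsf{td},y)$ decodes the header and unmasks $w_{\rm log}$. It obtains $L$ records $e_t,\dots,e_{t-L+1}$, newest first, and forms

$$F^t_{j,a}=g^{e_t}_{j,a}\circ\cdots\circ g^{e_{t-L+1}}_{j,a}. \tag{5}$$

It sets $\hat x_j$ to the unique $a$ with $y_j\in F^t_{j,a}(\Sigma^B)$, or to zero if there is no unique such $a$. It decodes $\hat x$ to a message $\hat u$ and returns $\hat u$ with the records. This is efficient because $L,B,b$ are constants. The subscript $t$ is only notation; the algorithm does not need the hop number.

**The scheme.** Let $u$ be a uniform message for $\mathsf{Code}$, and put $x=\mathsf{Code}(u)$.

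- $\mathsf{Write}$ draws $Y_{-L}\sim P^n$ and performs $L$ steps, numbered $-L+1,\dots,0$. Step $t$ uses the constant circuit with output $(x,e_{t-1},\dots,e_{t-L+1})$. Records that do not exist are zero strings.
- $\mathsf{Relay}(\mathsf{pp},y)$ performs $\mathsf{Step}(y,C_y)$. The circuit $C_y$ runs $\mathsf{Open}(\mathsf{td},y)$ and outputs $\mathsf{Code}(\hat u)$ with the newest $L-1$ records.
- $\mathsf{Read}$ returns $\hat u$.

With edits, the key is $K=u$, and

$$H(K)\ge(1-\gamma)^2(H_*-5\gamma)\,n-O(1).$$

Without edits, the key also includes an independent sequence of $n$ copies of $T$. $\mathsf{Write}$ then draws $Y_{-L}$ conditionally on these classes, and $\mathsf{Read}$ also reports the classes of its input. Every step preserves classes, so this adds $nH(T)$ to the key entropy. Letting $\gamma\to0$ gives the three claimed rates, once we prove covertness and survival.

### A.4 PROOF OF THEOREM 1: COVERTNESS AND SURVIVAL

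**Covertness.** By Lemma 3(a), replace all header codewords by uniform strings. By Lemma 2(a), the headers now have the law prescribed by $A$ and do not depend on the header messages.

In a call to $\mathsf{Relay}$, the seed is now used only to generate the table. Replace the table by independent random block maps. These are independent of $w$, so the call implements $A^{\otimes n}$.

In $\mathsf{Write}$, a seed also enters the circuits of later steps, so we proceed backwards. The argument above replaces the last step by $A^{\otimes n}$, after which its circuit is unused. The preceding seed is then used only for its own table, and we repeat. After $L$ replacements, the output is $Y_{-L}$ passed $L$ times through $A^{\otimes n}$. Its law is $P^n$ by (1).

**Three likely events.** Fix a polynomial $k$ and an editor, and set $\tilde Y_t=Y_t$ for $t<0$. Define $F^t_{j,a}$ by (5) from the records actually generated, whether or not decoding has succeeded. We show that each of the following holds except with negligible probability.

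*(E1) Each round of edits changes at most $2\delta n$ tokens. Each $\tilde Y_t$, for $-L\le t\le k$, has at most $2\epsilon J$ body blocks that are not rich and at most $\rho m/3$ header blocks that are not live.*

In the third row this always holds. In the first two rows, classes change only through random edits. At each time they are therefore independent copies of $T$. Richness and liveness depend only on classes, so Hoeffding's inequality and a union bound over $t$ give (E1).

*(E2) For $0\le t\le k$, the header of $\tilde Y_t$ decodes to the message written at step $t$.*

Blocks that were not live, errors of $\mathsf{Put}$ on live blocks, and edits each contribute at most $\rho m/3$ errors. This follows from (E1), Lemma 2(b) and (4). The whole chain is an efficient experiment that uses only $\mathsf{pp}$, so Lemma 3(b) applies.

Call a body position $j$ *confusable at time $t$* if $y=(\tilde Y_{t-L})_j$ is rich and $F^t_{j,x_j}(y)$ lies in the image of $F^t_{j,a}$ for some $a\ne x_j$.

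*(E3) For $0\le t\le k$, at most $2\epsilon J$ positions are confusable at time $t$.*

For fixed $t$, this is an efficiently checkable property of $x$, $\tilde Y_{t-L}$, and the shifted tables of steps $t-L+1,\dots,t$. For $t-L\le r\le t$, define hybrid $r$ as follows. The text $\tilde Y_{t-L}$ and the shifted tables through step $r$ come from the real chain. The tables after step $r$ consist of independent random block maps. Hybrid $t$ is the real distribution.

To compare hybrids $r$ and $r-1$, generate all keys and run the real chain through item 1 of step $r$. This fixes $\eta_r$ before $s_r$ is drawn. Hybrid $r$ uses $s_r$ only to form its table, and needs no later part of the real chain. We may therefore replace the expansion of $s_r$ by uniform bits. The shift by $\mathsf{Pad}(\mathsf{sk},\eta_r)$ then merely permutes independent, identically distributed entries. The result is hybrid $r-1$.

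In hybrid $t-L$, condition on $x$ and $\tilde Y_{t-L}$. The positions are confusable independently, each with probability at most $\epsilon$ by Lemma 4. More than $2\epsilon J$ are confusable with probability at most $e^{-2\epsilon^2J}$. The same reductions work with $t$ chosen at random, so the sum of the failure probabilities over $t$ is negligible. This proves (E3).

**Induction.** Assume (E1)–(E3). We claim that for $0\le t\le k$,

$$\mathsf{Open}(\mathsf{td},\tilde Y_t)=(u,e_t,\dots,e_{t-L+1}).$$

Suppose the claim holds at all earlier nonnegative times. Then the circuit of every step $r\le t$ outputs $x$ and the correct preceding records. For $r\le0$ this holds by construction. By (E2) and (2), $\mathsf{Open}$ recovers the correct $L$ records at time $t$.

Consider a body block that was not edited in rounds $t-L+1,\dots,t$. It satisfies

$$(\tilde Y_t)_j=F^t_{j,x_j}\big((\tilde Y_{t-L})_j\big).$$

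Its symbol is decoded correctly if $(\tilde Y_{t-L})_j$ is rich and $j$ is not confusable. By (4), at most $\epsilon J$ blocks were edited in those rounds. The number of wrong symbols is therefore at most $\epsilon J+2\epsilon J+2\epsilon J=5\epsilon J$, and the outer decoder returns $u$. This completes the induction and the proof of achievability. □

### A.5 PROOF OF THEOREM 1: THE CONVERSES, AND PROPOSITION 1

Take $k=n$ and $Z=\tilde Y_k$, and let $U$ be an independent uniform position. The key is independent of $\mathsf{td}$ and has $O(n)$ bits. If it survives, Fano's inequality gives

$$H(K)\le I(K;Z\mid\mathsf{td})+o(n). \tag{6}$$

In the adversarial row we use the following editor. Choose a class $c_*$ that minimizes $h_c$ and a token $y_*$ in it. In each round, overwrite up to $\lfloor\delta n\rfloor$ new positions with $y_*$. Stop when every position has been overwritten once, which takes $O(1)$ rounds.

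Call the chain *ideal* when it starts from $P^n$ and uses $A^{\otimes n}$. A test can run the editor itself. Covertness therefore implies that any efficiently computed statistic with a fixed finite range has the same law in the real and ideal chains, up to $o(1)$.

**Covert schemes, no edits.** We have $I(K;Z\mid\mathsf{td})\le H(Z)\le nH(Z_U)$. In the ideal chain, $Z_U\sim P$. Hence the rate is at most $H(Y)$.

**Covert schemes, random edits.** Let $S_i$ be the class of the last token drawn by the editor at position $i$, or a blank if there was none. The vector $S$ is independent of $(K,\mathsf{td})$. Thus

$$I(K;Z\mid\mathsf{td})\le I(K;Z\mid\mathsf{td},S)\le H(Z\mid S)\le nH(Z_U\mid S_U).$$

In the ideal chain, $Z_U\sim P$, and $S_U=\tau(Z_U)$ except with probability at most $(1-\delta)^n$. Continuity of entropy on a fixed alphabet bounds the rate by $H(Y\mid T)$.

**Covert schemes, adversarial edits.** In the ideal chain, each position enters class $c_*$ within $O(1)$ rounds and then mixes there. So the law of $Z_U$ tends to $P(\cdot\mid T=c_*)$. The bound $H(Z)\le nH(Z_U)$ limits the rate to $h_{c_*}$.

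**Exact schemes.** Let $C_0$ denote the claimed exact capacity in the row under consideration. Suppose the hops use $A^{\otimes n}$, and that the law of $Y_{0,U}$ tends to $P$. We show that

$$I(K;Z\mid\mathsf{td})\le I(Y_0;Z)\le nC_0+o(n). \tag{7}$$

The first inequality is data processing.

With no edits or random edits, $Z$ is the output of a memoryless channel $W_n^{\otimes n}$ on $Y_0$. Subadditivity and concavity in the input law give $I(Y_0;Z)\le nI(Y_{0,U};Z_U)$. Without edits, $W_n(z\mid y)\to P(z\mid\tau(y))$, so the last mutual information tends to $H(T)$. With random edits, any two rows of $W_n$ are within $(1-\delta)^n$ in total variation, so it tends to zero. With our adversarial editor, $Z$ is independent of $Y_0$.

Equations (6) and (7) give the exact column and complete the proof of Theorem 1. □

**Proof of Proposition 1.** Let the covert scheme have rate $R>C_0$, and use the editor and the value of $k$ chosen above. Generate $n$ independent copies of $(\mathsf{pp},\mathsf{td},K,Y_0)$. The public key lists the pairs $(\mathsf{pp},Y_0)$, and the secret key lists the pairs $(\mathsf{td},K)$.

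To encrypt $1$, run every copy through the chain with $\mathsf{Relay}$ and send the final texts. To encrypt $0$, do the same with $A^{\otimes n}$. Decryption returns $1$ exactly when $\mathsf{Read}$ recovers the key in all copies.

Survival gives correct decryption of $1$ except with negligible probability. For an encryption of $0$, covertness of $\mathsf{Write}$ supplies the hypothesis of (7). Hence

$$H(K\mid Z,\mathsf{td})\ge n(R-C_0)-o(n)$$

in each copy. The key has $O(n)$ bits, so Fano's inequality makes each copy fail with probability bounded away from zero. All $n$ independent copies succeed with exponentially small probability.

For security, covertness makes the view of either ciphertext, in each copy, indistinguishable from the ideal chain. A hybrid over the copies finishes the proof. □

### A.6 PROOF OF THEOREM 3

Let $p$ be the safe prime and $g$ a generator of $\mathbb G$. Draw $\phi$ as in Lemma 1, for the allowed next-block laws. Except with negligible probability, all of them have bias at most $\beta=\sqrt{de^{-h(n)}}$, which is negligible.

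To write a bit, draw up to $n$ candidate blocks. Output the first with the required hash, or the last if there is none. This fails with probability at most $(\tfrac12+\beta)^n$. For a uniform bit, the output is within $\beta+(\tfrac12+\beta)^n$ of the prescribed law in total variation.

Read a string of $n/2$ bits as an integer $v$, and map it to

$$\big(1+(v\bmod(p-1))\big)^2\bmod p\ \in\mathbb G.$$

A uniform string gives an element within $2^{-n/4}$ of uniform. A uniform preimage of an element can be sampled efficiently, up to negligible error, from its two square roots. So a uniform preimage of a uniform element is negligibly far from a uniform string.

The two halves of a document's hash string thus define its *tag* in $\mathbb G^2$. To write a tag, choose uniform preimages and write their bits. Writing a uniform tag is statistically indistinguishable from running the sampler.

$\mathsf{Write}$ writes $(g^r,g^{rK})$. On a document with tag $(a,a')$, $\mathsf{Relay}$ writes $(a^r,a'^{\,r})$. In both cases $r$ is a new uniform nonzero exponent. The detector accepts when $a\ne1$ and $a'=a^K$.

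**Detection.** Except with negligible probability, every tag in a chain of polynomial length is written correctly. Each then satisfies $a\ne1$ and $a'=a^K$. This relation determines $K$, so Fano's inequality gives the information bound in (ii). A fixed tag satisfies the relation for at most one key, which proves (iii).

**Covertness.** Replace each ordinary document by one written with tag $(g^r,g^{rK'})$, for a new uniform $K'$ and nonzero $r$. That tag is almost uniform, so the change is statistically negligible. Every answer now descends from a root with a uniform exponent, either $K$ or some $K'$. Given these exponents, and barring writing failures, the tags are independent and uniform on their roots' lines in $\mathbb G^2$, with the identity removed. Restoring the identity is a negligible change.

We replace the lines one at a time, using the random self-reduction of Naor & Reingold (1997). Given a Diffie–Hellman challenge $(g^x,g^y,g^z)$, generate each tag on the chosen line as

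$$\big(g^{r}(g^y)^{s},\ (g^x)^{r}(g^z)^{s}\big)$$

with new uniform $r,s$. If $z=xy$, these are independent uniform points on the line with exponent $x$. Otherwise they are independent uniform points of $\mathbb G^2$. After polynomially many hybrids, all tags are independent and uniform. The answers are then statistically indistinguishable from runs of the samplers. □

## B MASKED EVALUATION FROM LATTICE ENCRYPTION

We recall why the ciphertexts of Brakerski et al. (2019) have the form (2). After homomorphic evaluation and key switching, output bits $v_1,\dots,v_N$ are held as a vector $\mathbf a$ and scalars

$$c_i=\langle\mathbf a,\mathbf s_i\rangle+v_i\,q/2+e_i\pmod q.$$

Here the $\mathbf s_i$ are secret, $|e_i|\le E$, and the modulus $q$ is even and exceeds $2N(2E+1)$.

A counting argument gives an offset $r$ such that no $c_i+r$ is within $E$ of $0$ or $q/2$. Let $\mathrm{top}$ indicate the upper half of the residues modulo $q$. Then

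$$\mathrm{top}(c_i+r)=v_i\oplus\mathrm{top}(\langle\mathbf a,\mathbf s_i\rangle+r).$$

This is (2) with $\eta=(\mathbf a,r)$, whose length depends on $N$ only through $\log q$.

To evaluate circuits of any depth that take $\mathsf{sk}$ as an input, the public key includes an encryption of the entire secret key, including the $\mathbf s_i$. Security in the presence of this encryption is the circular-security part of Assumption 1(b). We assume it in addition to the hardness of learning with errors.

## C THE EPIGRAPH

The fragment describes something that persists because it changes. The last two rows of Theorem 1 have this form. The shadow is held fixed by every rewrite, so edits to it are permanent and its key information is eventually lost. The rest of the text is continually replaced, and a covert relay can use that replacement to restore the key.
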